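# Optimal Exponents for Learning Smallest Interpretable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordyniak, Paesani, Rychlicki, and Szeider showed that smallest decision sets, decision lists, decision trees, binary decision diagrams, and their ensembles can be learned in fixed-parameter time. The parameters are the size $s$ and the largest Hamming distance $\delta$ between examples of different classes. They asked whether their running times are optimal. We determine the optimal exponents of both parameters for all eight problems, assuming the Strong Exponential Time Hypothesis. Up to polynomial factors, the running time is $2^{O(s)}(\delta^{1+o(1)}s^{\gamma})^s$, where $\gamma=0$ for sets, lists, and trees, $\gamma=1$ for their ensembles, and $\gamma=2$ for diagrams and their ensembles. The result combines faster algorithms for lists, trees, and ensembles of diagrams with lower bounds that hold already for constant $\delta$.

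## 1. Introduction

A symbolic classifier can be inspected by a person only if it is small. This motivates the search for a smallest *decision set* (DS), *decision list* (DL), *decision tree* (DT), or *binary decision diagram* (BDD) that agrees with given data. These problems are NP-hard. Ordyniak et al. [11] proved that they, and their versions for majority ensembles, are fixed-parameter tractable for the parameter $s+\delta$. Their algorithms take time $O^*(b^s)$, with a base $b$ that ranges from $\delta$ for DSs to $\delta2^{O(s)}$ for BDDs. They left open whether these bases can be improved.

In this paper, we find the correct powers of $\delta$ and $s$ in every base. Table 1 gives the results.

| Model | Published base | Our algorithms | Optimal exponent of $\delta$ | Optimal exponent of $s$ |
|---|---|---|---|---|
| DS | $\delta$ [11] | – | 1 | 0 |
| DL | $\delta+s+1$ [11] | $\delta+1$ | 1 | 0 |
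| DT | $O(\delta s)$ [8, 11] | $O(\delta\log(\delta+1))$ | 1 | 0 |
| DS-, DL-, DT-ensemble | $O(\delta s)$ [8, 11] | – | 1 | 1 |
| BDD | $O(\delta s^2)$ [9] | $O(\delta s^2)$ | 1 | 2 |
| BDD-ensemble | $\delta2^{O(s)}$ [11] | $O(\delta s^2)$ | 1 | 2 |

*Table 1: Bases $b$ of the running times $O^*(b^s)$. Our upper bounds are Theorems 3 and 6 and Corollary 8. Under the Strong Exponential Time Hypothesis (SETH), no positive exponent in the last two columns can be lowered, even at the price of an arbitrary dependence of the base on the other parameter (Proposition 9 and Theorem 10).*

The algorithms of [11] guess where each new rule or node belongs, which costs up to $s$ choices per step. For DLs and DTs, we keep the unfinished parts of the model on a stack and order them by the time at which they are finished. This removes $s$ from the base. For DTs, we also postpone the choice of the parent of each small subtree, which keeps the base almost linear in $\delta$. For BDD-ensembles, we give a framework that needs no extension property, only an enumeration of the unlabelled models.

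Our lower bounds show that ensembles and BDDs admit no such saving. In an ensemble, one feature can store about $\log s$ bits through the member that contains it. In a BDD, it can store about $2\log s$ bits through the position of its node and the target of its 1-arc. We show that examples with a constant number of ones suffice to read this information and to exclude unintended models.

## 2. Related Work

**Decision Trees.** The parameter $\delta$ is due to Ordyniak and Szeider [12], and Eiben et al. [2] extended their tractability result to large domains. Komusiewicz et al. [8] introduced witness trees, in which one branches over the features that separate a misclassified example from a stored example. Staus et al. [15] built a solver on this method. All our algorithms use the same branching principle. Splitting a tree into a top part with few leaves and small bottom parts is a standard device in data structures [1].

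**Decision Lists and Sets.** Witnesses were adapted to these models in [11]. Our DL algorithm combines them with Rivest's observation [14] that a rule may be appended once the remaining examples it covers all have the same class.

**Binary Decision Diagrams.** Komusiewicz et al. [9] extended the witness method to single BDDs and also gave lower bounds. We claim no new upper bound for that case. Glinskih and Riazanov [3], following Ilango [5], excluded time $2^{o(n\log n)}$ for minimizing BDDs of partial functions on $n$ variables, assuming the Exponential Time Hypothesis. We borrow their idea of a size bound that lets every feature occur only once. Their instances have $\delta=\Theta(s)$, and their result leaves the constant in the exponent open. Grouping Boolean variables to obtain bounds of this order is familiar from Lokshtanov et al. [10]. We know of no earlier result that determines the exponent of $s$ for BDDs or ensembles.

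## 3. Preliminaries

We write $[r]=\{1,\dots,r\}$ and take logarithms to base 2. The notation $O^*$ hides factors polynomial in $s$ and the input size.

**Classification Instances.** A *classification instance* (CI) $C=(E,F,\mu)$ consists of examples $E$ over binary features $F$ and a labelling $\mu:E\to\{0,1\}$. We identify an example $e$ with the set of features $f$ with $e(f)=1$. It is *positive* if $\mu(e)=1$ and *negative* otherwise. The parameter $\delta$ is the maximum of $|e\triangle e'|$ over positive $e$ and negative $e'$. We assume that both classes occur and that no set has both labels, since the other cases are trivial.

**Observation 1.** *After complementing suitable features, every example has at most $2\delta$ elements.*

*Proof.* Complement the features of one negative example, so that it becomes $\emptyset$. Positive examples now have at most $\delta$ elements, and each negative example is within distance $\delta$ of a positive one. □

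**Models.** We use the size measures of [11]. A *term* is a conjunction of literals $(f=z)$.

- A DS is a set of terms with a default class. It outputs the other class exactly when some term is satisfied. Its size is the number of literals plus one.
- A DL is a sequence of rules $(t,c)$. It outputs the class $c$ of the first rule whose term $t$ is satisfied. Its size is the number of literals plus the number of rules.
- A DT is a binary tree with features at its inner nodes and classes at its leaves. Its size is the number of leaves.
- A BDD is an acyclic digraph with a start node and sinks $t_0,t_1$. Each inner node has a feature, a 0-arc, and a 1-arc. Its size is the number of nodes, including both sinks.

In a DT or BDD, an example follows the arcs given by its feature values. An *ensemble* is a collection of models of one type, with repetitions allowed. It outputs a class if more than half of its members do. Its size is the sum of their sizes.

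We may assume that the last term of every DL is empty. Emptying it preserves correctness, also within an ensemble, and does not increase the size.

An *occurrence* of a feature is a literal or an inner node that uses it. Put $\kappa=1$ for DSs and DTs, and $\kappa=2$ for DLs and BDDs. A model with $j\ge1$ occurrences has size at least $j+\kappa$. The disjunction of $j$ features and its negation have models of exactly this size.

**Considered Problems.** For $\Gamma\in\{\mathrm{DS},\mathrm{DL},\mathrm{DT},\mathrm{BDD}\}$, we study the two problems of [11].

> **$\Gamma$-MMS (respectively, $\Gamma$-MEMS)**
> *Instance:* A CI $C$ and an integer $s$.
> *Task:* Find a model (respectively, an ensemble) of type $\Gamma$ and size at most $s$ that classifies all examples correctly, or report that there is none.

Trying $s=1,2,\dots$ yields a smallest solution. In our algorithms, "guess" means branching over all options, and "pick" means taking the first option.

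**Hypothesis.** SETH [6] states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$.

## 4. The Framework

In this section, ensembles of a given type count as a model type of their own. The *shape* of a model is obtained by replacing every occurrence of a feature by an empty *slot*. A *filling* is a partial map from slots to features. On an example $e$, a slot filled with $f$ reads $e(f)$, and an unfilled slot reads 0.

A model type is *$N$-enumerable* if it has the following properties.

- **(P1)** A feature can be complemented throughout a model in polynomial time, without changing the size.
- **(P2)** The shapes of size at most $s$ have at most $s$ slots and can be listed, up to isomorphism, in time $O^*(N(s))$.
- **(P3)** In polynomial time, a shape with a filling can be evaluated and converted into an equivalent model that is no larger.

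**Theorem 2.** *For an $N$-enumerable model type, a correct model of size at most $s$ can be found, if one exists, in time $O^*(N(s)\,s!\,(2\delta)^s)$.*

*Proof.* By (P1), we may apply Observation 1. For each shape, start with the empty filling. If the current filling classifies all examples correctly, return the model given by (P3). Otherwise, pick a misclassified example $e$, guess an unfilled slot and a feature of $e$, fill the slot, and repeat.

For correctness, let $\varphi^*$ be the filling of a correct model of this shape, and suppose that the current filling is a restriction of $\varphi^*$. The two fillings give different outputs on $e$, so some slot reads different values. This slot is unfilled, and its feature under $\varphi^*$ belongs to $e$. Hence one branch is again a restriction of $\varphi^*$, and some branch succeeds.

For each shape, the search tree has depth at most $s$ and at most $s!(2\delta)^s$ leaves. □

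## 5. Decision Lists

Algorithm 1 maintains a list of finished rules and a stack of unfinished ones. Every rule has a *witness*, an example of its class. A branch is abandoned when the total size of all rules exceeds $s$.

**Algorithm 1: Finding a DL of size at most $s$.**

Start with an empty list $L$ and an empty stack. Repeat the following, where $X$ denotes the set of examples that satisfy no term of the current list $L$.

1. If the stack is empty and $X=\emptyset$, return $L$.
2. If the stack is empty and $X\ne\emptyset$, pick $e\in X$ and push $(\emptyset,\mu(e))$ with witness $e$.
3. Otherwise, let $(t,c)$ be the top rule and $w$ its witness. If all examples in $X$ that satisfy $t$ have class $c$, pop the rule and append it to $L$. If not, pick $e\in X$ that satisfies $t$ and has $\mu(e)\ne c$, and guess one of these actions:
   - (a) for some $f\in e\triangle w$, add the literal $(f=w(f))$ to $t$;
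   - (b) push $(\emptyset,\mu(e))$ with witness $e$.

**Theorem 3.** *DL-MMS can be solved in time $O^*((\delta+1)^s)$.*

*Proof.* Any returned list is correct. Indeed, each example satisfies some term of the list, and it belonged to $X$ when the first such rule was appended.

Now let $L^*=((t_1,c_1),\dots,(t_\ell,c_\ell))$ be a correct list of size at most $s$. Let $\iota(e)$ be the index of its first rule that applies to $e$. Give a rule with witness $w$ the index $\iota(w)$. We show that some branch maintains three properties:

- all rules created so far have distinct indices;
- the term of a rule with index $i$ is a subterm of $t_i$;
- the indices decrease from the bottom of the stack to the top.

If $e\in X$, then no finished rule has index $\iota(e)$, since $e$ would satisfy its term. Thus Step 2 preserves the properties, and so does popping.

Consider a guess in Step 3. If $e$ violates a literal of $t_{\iota(w)}$, then this literal is available in (a), because $w$ satisfies it. Otherwise $\iota(e)\le\iota(w)$. The inequality is strict because the classes differ, so (b) preserves the properties. On this branch the total size never exceeds that of $L^*$, so the branch is not abandoned.

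Every push and every added literal increases the total size by one, and each rule is popped at most once. Thus a branch ends after $O(s)$ steps, of which at most $s+1$ are guesses. Each guess has at most $\delta+1$ options. □

## 6. Decision Trees

Throughout this section, examples have at most $2\delta$ elements, by Observation 1.

A *block tree* is an ordered rooted tree in which every node has a class and every non-root node $b$ has a feature $f(b)$. An example starts at the root and repeatedly moves to the first child whose feature it contains. If there is no such child, it stops and receives the class of its current node.

Contracting all 0-arcs turns a DT with $s$ leaves into an equivalent block tree with $s$ nodes. Conversely, testing the children of each node in order turns a block tree with $s$ nodes into a DT with $s$ leaves. We therefore search for a block tree.

Put $m=\lceil\log(2\delta)\rceil$. The algorithm keeps a stack with two kinds of *frames*.

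- A *large frame* is a node with a class and an ordered list of finished subtrees attached to it. Unless it is the root, it also has a feature and a parent. The parent is a large frame lower on the stack.
- A *small frame* $(f,H)$ consists of a feature $f$ and a block tree $H$ with at most $m$ nodes. It has no parent yet.

The *active path* $a_0,\dots,a_h$ is the path given by the parent relation from the root to the topmost large frame $a_h$. Let $X_i$ be the set of examples that contain $f(a_1),\dots,f(a_i)$ and contain no root feature of a subtree attached to any of $a_0,\dots,a_i$. Then $X_0\supseteq\dots\supseteq X_h$.

To *open a frame from $e$*, guess a feature $f\in e$, a class $c$, and one of two actions:

- push the small frame $(f,H)$, where $H$ is a single node of class $c$;
- push a large frame with feature $f$, class $c$, and a guessed parent $a_j$.

In the second case, the opening is *exceptional* if $j\ne h$.

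**Algorithm 2: Finding a block tree with at most $s$ nodes.**

Push the root as a large frame and guess its class. Then repeat the applicable step.

1. *The top frame is the large frame $a_h$.*
   - (a) If all examples in $X_h$ have the class of $a_h$, pop it. If $h=0$, return its tree. Otherwise, attach its tree as the last child of $a_{h-1}$.
   - (b) If not, pick $e\in X_h$ of the other class and open a frame from $e$.
2. *The top frame is a small frame $(f,H)$.* Let $Y$ be the set of examples that contain $f$ and are misclassified by $H$. Let $d$ be the largest index with $X_d\cap Y\ne\emptyset$, or $-1$ if there is none. If $d\ge0$, pick $e\in X_d\cap Y$. Guess one of these actions:
   - (a) if $d<h$, pop the frame and attach $H$, with root feature $f$, as the last child of $a_{d+1}$;
   - (b) if $d\ge0$, add a leaf to $H$, guessing its position, its class, and its feature from $e$;
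   - (c) if $d\ge0$, open a frame from $e$.

A branch is abandoned if it creates more than $s$ nodes, makes more than $s/m$ exceptional openings, reaches $h>2\delta$, or has a small frame with more than $m$ nodes.

**Lemma 4.** *Every tree returned by Algorithm 2 classifies all examples correctly.*

*Proof.* In the returned tree, an example $e$ either stops at the node of a large frame or enters the tree of a small frame. Consider the moment just before that frame was popped. Put $i=h$ in the first case and $i=d+1$ in the second.

In the returned tree, $e$ visits $a_0,\dots,a_i$, so it contains $f(a_1),\dots,f(a_i)$. For $j<i$, every subtree already attached to $a_j$ precedes $a_{j+1}$, which is attached later. So $e$ contains none of their root features. The same holds for the subtrees already attached to $a_i$, since $e$ stops there or enters a later child. Hence $e\in X_i$ at that moment.

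In the first case, the test in Step 1(a) shows that $e$ is classified correctly. In the second case, $e$ contains $f$ and $X_{d+1}\cap Y=\emptyset$, so $H$ classifies $e$ correctly. □

**Lemma 5.** *If a correct DT of size at most $s$ exists, then some branch of Algorithm 2 returns a tree.*

*Proof.* Let $T^*$ be the block tree of a smallest correct DT. Every test of this DT splits the examples that reach it into two nonempty parts. Thus each node of $T^*$ is visited by an example, and the features on its root path are distinct. It follows that $T^*$ has depth at most $2\delta$.

Let $\prec$ be the post-order of $T^*$. We use the following fact.

> $(*)$ If $e$ contains all features on the root path of $b$ but does not visit $b$, then some proper ancestor of $b$ has a child $b'\prec b$ with $f(b')\in e$.

Indeed, at the last ancestor of $b$ that it visits, $e$ contains the feature of the child leading to $b$. It must therefore move to an earlier child.

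Call a node of $T^*$ *large* if it is the root or its subtree has more than $m$ nodes. An *item* is a large node or a child of a large node. We follow a branch in which the frames represent distinct items, with large frames for exactly the large ones, and the following hold.

- **(I1)** A large frame has the class, feature, and parent of its item. A small frame $(f,H)$ with item $b$ has $f=f(b)$, and $H$ is a connected part of the subtree of $T^*$ at $b$. This part contains $b$ and inherits the order and the labels.
- **(I2)** The items decrease under $\prec$ from the bottom of the stack to the top.
- **(I3)** Whenever a small frame is on top, the parent of its item lies on the active path.
- **(I4)** Every popped frame other than the root was attached to a proper ancestor of its item in $T^*$.

These properties hold initially if the class of the root is guessed correctly.

Let $b$ be the item of the top frame. Suppose that $e\in X_i$, and that in $T^*$ some $a_j$ with $j\le i$ has a child $b'\prec b$ with $f(b')\in e$. Then $b'$ is an item, and by (I2) it is not on the stack. It has not been popped either, since by (I4) it would be attached to one of $a_0,\dots,a_j$, contrary to $e\in X_i$. We can therefore open a frame for $b'$ from $e$. This preserves all four properties. For (I3), note that the active path at a small frame depends only on the frames below it.

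In Step 1(a), (I4) follows from (I1). In Step 1(b), $e$ contains all features on the root path of $a_h$, but it does not stop at $a_h$ in $T^*$. Either it visits a child of $a_h$, or $(*)$ applies. Both cases give an item $b'$ as above.

In Step 2, let $a_i$ be the parent of $b$ in $T^*$. If $d<i$, choose (a), which preserves (I4). Otherwise $e\in X_d\subseteq X_i$, and $e$ contains all features on the root path of $b$. There are two cases.

- If $e$ does not visit $b$ in $T^*$, then $(*)$ gives an item $b'$ as above, and we choose (c).
- If $e$ visits $b$, then its path from $b$ onwards is not contained in $H$. Otherwise it would follow the same path in $H$ and be classified correctly. The first node of this path outside $H$ has its parent in $H$ and its feature in $e$. We add this node by (b).

It remains to check that the branch is not abandoned. The created nodes represent distinct nodes of $T^*$, so (I1) gives the bounds on their number, on $h$, and on the small frames.

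An exceptional opening creates a large child of a node $a_j$ whose large child $a_{j+1}$ was opened earlier. A node with $k\ge1$ large children thus accounts for at most $k-1$ exceptional openings. These numbers sum to one less than the number of leaves of the tree of large nodes. Unless that tree is a single node, its leaves have disjoint subtrees in $T^*$ with more than $m$ nodes each. Hence there are at most $s/m$ exceptional openings.

Every step creates a node or pops a frame, so the root is eventually popped. □

**Theorem 6.** *DT-MMS can be solved in time $O^*(2^{O(s)}(\delta\log(\delta+1))^s)$.*

*Proof.* Correctness follows from Lemmas 4 and 5. Until it ends or is abandoned, a branch has at most $2s$ steps. The kinds of these steps, the guessed classes, and the set of exceptional openings admit $2^{O(s)}$ choices.

For each created node there are at most $2\delta$ features and, in Step 2(b), fewer than $2m$ positions. Each exceptional opening has at most $2\delta$ possible parents. Up to a polynomial factor, the number of branches is therefore at most
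$$2^{O(s)}(2\delta)^s(2m)^s(2\delta)^{s/m}.$$
The last factor is at most $2^s$, and $m=O(\log(\delta+1))$. □

## 7. Binary Decision Diagrams

**Lemma 7.** *BDDs and BDD-ensembles are $2^{O(s)}s^s$-enumerable.*

*Proof.* For (P1), exchange the two arcs of each node that tests the feature. For (P3), bypass each unfilled node along its 0-arc.

For (P2), consider a BDD with $k$ nodes. Its 0-arcs form a forest rooted at $t_0$ and $t_1$. A parenthesis string of length $O(k)$ describes this forest and numbers its nodes. The start node and the 1-arcs then admit at most $k^k$ choices. For an ensemble, there are at most $2^s$ sequences of member sizes $k_1,k_2,\dots$ with sum at most $s$, and $\prod_i k_i^{k_i}\le s^s$. □

Together with Theorem 2, this gives the following bound.

**Corollary 8.** *BDD-MMS and BDD-MEMS can be solved in time $O^*(2^{O(s)}(\delta s^2)^s)$.*

## 8. Matching Lower Bounds

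The exponent of $\delta$ is settled by the Hitting Set reduction of [11, 12]. Its use under SETH for trees appears in [4]. We include the short argument for all eight problems.

**Proposition 9.** *Under SETH, none of the eight problems can be solved in time $O^*(g(s)\delta^{(1-\varepsilon)s})$, for any function $g$ and any $\varepsilon\in(0,1)$.*

*Proof.* Given a graph on $n$ vertices, take its vertices as features, $\emptyset$ as a negative example, and all closed neighbourhoods as positive examples. Then $\delta\le n$. The features of any correct model or ensemble form a dominating set. Conversely, the disjunction of a dominating set is correct. Thus size $k+\kappa$ suffices exactly when there is a dominating set of size at most $k$.

For large fixed $k$, the assumed algorithm decides this in time $O(n^{k-1})$. Pătraşcu and Williams [13] showed that such an algorithm, for any $k\ge3$, refutes SETH. □

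The rest of this section concerns the exponent of $s$.

**Theorem 10.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is a constant $\delta_0$ such that, even on instances with $\delta\le\delta_0$:*

1. *DS-MEMS, DL-MEMS, and DT-MEMS cannot be solved in time $O^*(s^{(1-\varepsilon)s})$;*
2. *BDD-MMS and BDD-MEMS cannot be solved in time $O^*(s^{(2-\varepsilon)s})$.*

Applying the theorem with $\varepsilon/2$ shows that an additional factor $g(\delta)^s$ does not help.

### 8.1. Ordered Constraints

An *ordered CSP* has a set $V$ of $n$ variables, a domain $[r]$, a colouring $\chi:V\to[c]$ with $c\ge2$, and constraints $(S,R)$. Here $S$ is a nonempty set of variables of distinct colours, and $R\subseteq[r]^S$ is an explicitly listed set of *forbidden* tuples. Each $R$ is designated as downward closed or upward closed in the coordinatewise order.

A *solution* is a map $\sigma:V\to[r]$ with $\sigma|_S\notin R$ for all constraints. The instance is *$w$-bounded* if $|S|\le w$ for all constraints, $r\ge w+4$, and $cr\le n/\log n$.

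**Lemma 11.** *Assume SETH. For every $\varepsilon\in(0,1)$ there is a $w$ such that $w$-bounded ordered CSPs cannot be decided in time $O^*(n^{(1-\varepsilon)n})$.*

*Proof.* Put $\eta=\varepsilon/4$, take $k$ from SETH for $\eta$, and let $b=\lceil1/\eta\rceil$ and $w=k(b+1)$. Consider a $k$-CNF with a large number $N$ of variables.

The Sparsification Lemma [7] expresses it, in time $O^*(2^{\eta N})$, as a disjunction of at most $2^{\eta N}$ $k$-CNFs on the same variables with $O(N)$ clauses each. In each of them, try all values of the $O(N/\log N)$ variables that occur in more than $\log N$ clauses. Simplify, and discard formulas with an empty clause. This leaves at most $2^{\eta N+o(N)}$ formulas in which every variable occurs in at most $\log N$ clauses. We translate each of them as follows.

Let $r=\lfloor N/\log^5N\rfloor$. Let $T$ be the most frequent coordinate sum in $[r]^{b+1}$, and let $A$ be the set of tuples with this sum. Then $A$ is an antichain and $|A|\ge r^b/(b+1)$. Hence $\ell=\lfloor\log|A|\rfloor$ satisfies
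$$(b-o(1))\log N\le\ell\le(b+1)\log N.$$

Split the Boolean variables into $\lceil N/\ell\rceil$ groups of size at most $\ell$. For each group $G$, create a set $V_G$ of $b+1$ CSP variables, and fix a map from $A$ onto the truth assignments of $G$. There are two kinds of constraints.

- For each group $G$, forbid the tuples on $V_G$ with sum less than $T$. This set is downward closed.
- For each clause, let $S$ be the union of the sets $V_G$ over the groups that meet the clause. Forbid a tuple $a$ on $S$ if there are $a_G\in A$ with $a_G\le a|_{V_G}$ whose truth assignments together falsify the clause. This set is upward closed.

Encoding a satisfying assignment by elements of $A$ gives a solution, since $A$ is an antichain. Conversely, a solution dominates an element of $A$ on every $V_G$, and the truth assignments of these elements satisfy all clauses.

Each CSP variable shares a constraint with $O(\log^2N)$ others, so greedy colouring gives $c=O(\log^2N)$. Moreover, $n=\Theta(N/\log N)$ and $n\log n\le(1+\eta+o(1))N$. The instance is therefore $w$-bounded for large $N$, and it is computable in polynomial time.

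An algorithm as in the statement would solve $k$-SAT in time
$$2^{(\eta+(1-\varepsilon)(1+\eta)+o(1))N}\le2^{(1-2\eta+o(1))N},$$
contrary to the choice of $k$. □

### 8.2. Models with One Occurrence per Feature

Define $\operatorname{sel}(u,p,q)$ to be $\neg p$ if $u=1$ and $\neg q$ if $u=0$.

**Lemma 12.** *Let $B$ be a BDD in which every feature occurs at most once, and order the features according to a topological order of $B$. Let $g$ be obtained from the function of $B$ by fixing some features.*

1. *The function $g$ is not the majority of three literals on distinct features.*
2. *If $g=\operatorname{sel}(u,p,q)\wedge\operatorname{sel}(u',p',q')$ on six distinct features, then $u$ precedes $p$ and $q$, $u'$ precedes $p'$ and $q'$, and one triple entirely precedes the other.*

*Proof.* Let $v$ be an unfixed feature. We first note:

> $(\dagger)$ Among the functions obtained from $g$ by fixing all remaining features before $v$, at most one depends on $v$.

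Indeed, if such a function depends on $v$, then the fixed values lead to the unique node of $v$. The function is then the one computed from that node.

For (1), the two values of the first feature leave a conjunction and a disjunction. Both depend on the second feature, contrary to $(\dagger)$.

For (2), first fix $p'=q'=0$. If $p$ came first among $u,p,q$, its two values would leave $u\vee\neg q$ and $\neg u\wedge\neg q$. Both depend on $u$ and on $q$, contrary to $(\dagger)$. The same argument excludes $q$. So $u$ comes first in its triple, and likewise $u'$.

Now suppose that a feature $v$ of the second triple lies between two features of the first. By symmetry, let it lie between $u$ and $q$. Fix the features of the second triple before $v$ so that the resulting subfunction $g'$ of $\operatorname{sel}(u',p',q')$ depends on $v$. If $p$ precedes $v$, set $p=0$. Then $u=0$ leaves $\neg q\wedge g'$, whereas $u=1$ leaves $g'$ or $\neg p\wedge g'$. These functions are distinct and depend on $v$, contrary to $(\dagger)$. The same holds with the triples exchanged, so they do not interleave. □

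Part (1) also applies to every DS, DL, DT, or BDD in which the three features occur at most once each. To see this, convert the model into a BDD with at most one node per occurrence. For a DS or DL, test the literals of each term in turn and pass to the next term on failure. Then bypass the nodes of the fixed features.

### 8.3. Ensembles

**Lemma 13.** *Fix $w$ and $\Gamma\in\{\mathrm{DS},\mathrm{DL},\mathrm{DT}\}$. A $w$-bounded ordered CSP can be reduced in polynomial time to $\Gamma$-MEMS with $s=n+O(cr)$ and $\delta\le3w+10$.*

*Proof.* Put $\rho=cr$. Create a feature $x_v$ for each $v\in V$. Also create $2\rho-1$ groups of three features each: an *up group* for every $(i,a)\in[c]\times[r]$, and $\rho-1$ *down groups*. We call their features up and down features.

Designate one feature of each group as its *representative*. Let $y_{i,a}$ be the representative of the up group $(i,a)$, and let $z_1,\dots,z_{\rho-1}$ be those of the down groups. The examples are as follows.

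- **(A1)** Every set of at most five features from pairwise distinct groups. It is positive exactly if it has more up features than down features.
- **(A2)** For every $v$, the positive example $\{x_v\}$.
- **(A3)** For every $v$ and every $(i,a)$ with $i\ne\chi(v)$, the positive example $\{x_v,y_{i,a},z_1\}$.
- **(A4)** For every constraint $(S,R)$ and every $a\in R$, the positive example
$$\{x_v,\,y_{\chi(v),a_v}:v\in S\}\cup\{z_1,\dots,z_{|S|}\}.$$

Set $s=|F|+\kappa(2\rho-1)$. The bounds on $s$ and $\delta$ are immediate.

*Forward direction.* Let $\sigma$ be a solution. For the up group $(i,a)$, take a member computing the disjunction of the group and all $x_v$ with $(\chi(v),\sigma(v))=(i,a)$. For each down group, take a member computing the negated disjunction of the group. The total size is $s$.

Suppose that an example contains features of exactly $U$ up members and $D$ down members. It receives $U+\rho-1-D$ votes for 1, so the output is 1 if $U>D$ and 0 otherwise. This agrees with (A1)–(A3). In (A4), the colours in $S$ are distinct and $\sigma|_S\ne a$, so $U>|S|=D$.

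*Reverse direction.* Consider a correct ensemble of size at most $s$. Comparing the numbers of votes for 1 gives the following fact.

> $(\ddagger)$ If two examples of different classes differ only in features that occur solely in a member $M$, then $M$ classifies both correctly.

By (A1) and (A2), each feature is the only difference between two examples of different classes. So every feature occurs. Call a group *good* if one of its features occurs exactly once in the whole ensemble, and let $\beta$ be the number of other groups. There are at least $|F|+3\beta$ occurrences, so $3\beta\le2(2\rho-1)$. Hence at least $(2\rho-1)/3\ge3$ groups are good.

Choose, in any way, a feature that occurs exactly once from each good group. We claim that the chosen features lie in distinct members. Suppose that two of them, $u_1$ and $u_2$, lie in $M$, and take a third one, $u_3$. Let $j$ be the number of down features among the three.

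From other groups, form a set $e_0$ consisting of one down feature if $j=0$, and of $j-1$ up features otherwise. For $Z\subseteq\{u_1,u_2,u_3\}$, the set $e_0\cup Z$ is an example of (A1). It is positive exactly if
$$\#\{\text{up features in }Z\}+\#\{\text{down features among }u_1,u_2,u_3\text{ outside }Z\}\ge2.$$
This is a majority of three literals. For either value of $u_3$, the four examples differ only in $u_1,u_2$ and include both classes. By $(\ddagger)$, $M$ classifies all eight examples correctly. This contradicts Lemma 12(1) and proves the claim.

The size of the ensemble is therefore at least
$$|F|+3\beta+\kappa(2\rho-1-\beta)=s+(3-\kappa)\beta.$$
It follows that $\beta=0$, that every feature occurs exactly once, and that there are exactly $2\rho-1$ members. Applying the claim to the representatives shows that each member contains exactly one of them. Call the members up or down accordingly.

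By $(\ddagger)$ for $\emptyset$ and $\{x_v\}$, the member containing $x_v$ outputs 0 on $\emptyset$. By $(\ddagger)$ for $\{y_{1,1}\}$ and $\{y_{1,1},z_j\}$, the member containing $z_j$ outputs 1 on $\emptyset$ and 0 on $\{z_j\}$, since it does not contain $y_{1,1}$. Thus $x_v$ lies in an up member, say that of $y_{i,a}$. Define $\sigma(v)=a$.

Consider a set consisting of $j$ down representatives together with features from at most $j$ up members. Compared with the negative example $\emptyset$, it loses $j$ votes for 1 and gains at most $j$. So it is not classified as positive. With $j=1$, (A3) now forces $i=\chi(v)$. With $j=|S|$, (A4) forces $\sigma|_S\notin R$. Hence $\sigma$ is a solution. □

### 8.4. Binary Decision Diagrams

In the next reduction, one node stores the values of two variables.

**Lemma 14.** *Fix $w$. A $w$-bounded ordered CSP can be reduced in polynomial time to BDD-MMS, and to BDD-MEMS, with $s=n/2+O(cr)$ and $\delta\le3w+14$.*

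*Proof.* Add at most $c$ unconstrained variables so that every colour class has even size, and split each class into ordered pairs. For each colour $i$, create a *stage* with the following features:

- one feature $x$ for each pair of colour $i$;
- *markers* $y_0,\dots,y_r$ and $z_0,\dots,z_r$;
- two *controls* $p$ and $q$.

Different stages have disjoint features. The features other than the controls are *data features*.

For a pair $(v,v')$ with feature $x$, and for $0\le a\le r$, define
$$Q(v,a)=\{x,y_a\},\qquad \operatorname{lo}(v)=q,\qquad \operatorname{hi}(v)=p,$$
$$Q(v',a)=\{x,z_a\},\qquad \operatorname{lo}(v')=p,\qquad \operatorname{hi}(v')=q.$$
For any variable $v$, the *query* $Q(v,a)$ is meant to lead to $\operatorname{lo}(v)$ if $\sigma(v)\le a$, and to $\operatorname{hi}(v)$ otherwise.

Each stage has the following *fixed queries*, each with a prescribed control as its *exit*. Here $v$ ranges over all variables of the stage.

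| Fixed query | $\emptyset$ | a single marker | $Q(v,0)$ | $Q(v,r)$ |
|---|---|---|---|---|
| Exit | $q$ | $p$ | $\operatorname{hi}(v)$ | $\operatorname{lo}(v)$ |

Every data feature is the only difference between two fixed queries with different exits. For a marker, take $\emptyset$ and its singleton. For $x$, take $\{z_0\}$ and $\{x,z_0\}$.

The examples are as follows.

- **(B1)** For fixed queries $\alpha,\alpha'$ of two different stages and any set $Z$ of controls of these stages, the example $\alpha\cup\alpha'\cup Z$. It is negative exactly if $Z$ contains the exit of $\alpha$ or of $\alpha'$.
- **(B2)** For all $v$ and $a$, the positive example $Q(v,a)$ and the negative example $Q(v,a)\cup\{\operatorname{lo}(v),\operatorname{hi}(v)\}$.
- **(B3)** For every constraint $(S,R)$ and every $a\in R$, one negative example. It is
$$\bigcup_{v\in S}\bigl(Q(v,a_v)\cup\{\operatorname{hi}(v)\}\bigr)\quad\text{or}\quad\bigcup_{v\in S}\bigl(Q(v,a_v-1)\cup\{\operatorname{lo}(v)\}\bigr),$$
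according to whether $R$ is downward or upward closed.

Set $s=|F|+2=n/2+O(cr)$. Positive examples have at most 6 elements and negative ones at most $\max\{8,3w\}$, which bounds $\delta$. If some set receives both labels, the forward direction below shows that the CSP has no solution, and we reject.

By (B1), each feature is the only difference between two examples of different classes, so every feature must occur. An ensemble with two or more members would then have size at least $|F|+4$. It therefore suffices to consider single BDDs.

*Forward direction.* Let $\sigma$ be a solution. In each stage, form a path of 0-arcs through
$$y_0,\dots,y_r,z_0,\dots,z_r,q.$$
For each pair $(v,v')$, insert its node $x$ between $y_{\sigma(v)-1}$ and $y_{\sigma(v)}$, and direct its 1-arc to $z_{\sigma(v')}$. The 1-arcs of the markers lead to $p$. The 1-arcs of both controls lead to $t_0$. Their 0-arcs lead to the node $y_0$ of the next stage, or to $t_1$ after the last stage. The start node is $y_0$ of the first stage.

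This BDD has size $s$. For every variable $v$, the query $Q(v,a)$ leads to $\operatorname{lo}(v)$ if $\sigma(v)\le a$, and to $\operatorname{hi}(v)$ otherwise. All fixed queries lead to their exits. Hence (B1) and (B2) are classified correctly.

An example of (B3) could be accepted only if $\sigma|_S\le a$ in the downward case, or $\sigma|_S\ge a$ in the upward case. Either would give $\sigma|_S\in R$.

*Reverse direction.* Let $B$ be a correct BDD of size at most $s$. Every feature occurs exactly once, so we identify features with nodes. Fix a topological order with the sinks last.

Take data features from two different stages. By (B1), after suitably fixing all features other than these two and the four controls, $B$ computes a function as in Lemma 12(2). Thus the data features of each stage precede its controls. Moreover, one of the two triples precedes the other. Which one comes first is determined by the controls, independently of the chosen data features. Hence the stages occupy disjoint intervals of the order.

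Number the stages in this order. Let $o_i$ be the first node of stage $i$, and put $o_{c+1}=t_1$. Every inner node is reachable, since the output depends on its feature. So the start node is $o_1$.

We claim that the 0-arcs of both controls of stage $i$ lead to $o_{i+1}$. Let $u$ be one control and $u'$ the other. Let $\alpha$ and $\alpha'$ be fixed queries of stage $i$ with exits $u$ and $u'$. The path of $\alpha$ visits $u$, because adding $u$ changes its label. Likewise, the path of $\alpha'$ visits $u'$.

Suppose that the 0-arc of $u$ led to $u'$. Then both $\alpha\cup\{u'\}$ and $\alpha'\cup\{u'\}$ would visit $u'$. They agree on all features from $u'$ onwards, but their labels differ, which is impossible. So the 0-arc of $u$ leaves the stage, and the path of $\alpha$ uses this arc. There are two cases.

- If $i=c$, the arc ends in $t_1$, because $\alpha$ is positive.
- If $i<c$, then (B1) contains two examples of different classes that agree with $\alpha$ on stages $1,\dots,i$ and differ only in the data feature $o_{i+1}$. Their paths use the arc and visit $o_{i+1}$. Since $o_{i+1}$ is the first node after stage $i$, the arc ends there.

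This proves the claim. In particular, the path of $\emptyset$ visits every $o_i$ and leaves each stage through $q$.

A query $Q(v,a)$ of stage $i$ therefore reaches $o_i$. By (B2), it then visits a control of stage $i$, and by the claim it visits exactly one. Call this control $\operatorname{ex}(v,a)$. The fixed queries give $\operatorname{ex}(v,0)=\operatorname{hi}(v)$ and $\operatorname{ex}(v,r)=\operatorname{lo}(v)$. So we can choose $\sigma(v)\in[r]$ with
$$\operatorname{ex}(v,\sigma(v)-1)=\operatorname{hi}(v)\quad\text{and}\quad\operatorname{ex}(v,\sigma(v))=\operatorname{lo}(v).$$

Suppose that $\sigma|_S\in R$ for some constraint, and consider the example of (B3) for $a=\sigma|_S$. The colours in $S$ are distinct, so its data features in each stage form one query, possibly empty. In every stage $i$, its path runs from $o_i$ to a control that the example does not contain, and from there to $o_{i+1}$. This negative example thus reaches $t_1$, a contradiction. Hence $\sigma$ is a solution. □

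*Proof of Theorem 10.* Take $w$ from Lemma 11 for $\varepsilon/3$, and put $\delta_0=3w+14$. Let $\gamma=1$ in part (1) and $\gamma=2$ in part (2). Since $cr\le n/\log n$, Lemmas 13 and 14 produce instances with $\delta\le\delta_0$ and $s=(1+o(1))n/\gamma$.

An algorithm with running time $O^*(s^{(\gamma-\varepsilon)s})$ would decide the CSP in time $O^*(n^{(1-\varepsilon/\gamma+o(1))n})$. As $\varepsilon/\gamma>\varepsilon/3$, this contradicts Lemma 11. □

The BDD built in Lemma 14 has one node per feature. The bound in part (2) therefore also holds for free BDDs and for ordered BDDs whose order is not prescribed.

## 9. Conclusion

Under SETH, the eight problems of [11] fall into three classes, according to whether the base of the running time contains the factor $1$, $s$, or $s^2$. In all three, the optimal exponent of $\delta$ is 1.

We have not determined the constants hidden in $2^{O(s)}$, or whether the factor $\log(\delta+1)$ for DTs can be removed. Our lower bounds also treat the two exponents separately. It would be interesting to prove that the product $\delta s^\gamma$ is necessary when $\delta$ is a fixed power of $s$.
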